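# Convergent Learning Can Destabilize Linear Tube MPC: A Counterexample & a Sharp Step-Size Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Model Predictive Control (MPC) can be tuned online by Reinforcement Learning (RL) without violating constraints. The theory of Gros and Zanon also guarantees stability during learning, provided that the MPC value function depends regularly on the parameters. This paper shows that the requirement cannot be removed even for linear tube MPC with a quadratic cost and polyhedral uncertainty. For a broad class of minimum-phase systems, the value function is discontinuous precisely at the optimal parameters. For every prediction horizon, we construct a system with three states on which an almost exact Newton method converges to the optimum through safe and stabilizing schemes, while the state enters a large permanent oscillation. We then prove that stability is restored, with no regularity assumption on the value function and no convergence rate, if each parameter step is at most a small multiple of the current constraint margin. This bound is optimal up to its constant factor.

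## 1 Introduction

Tube MPC enforces constraints on a disturbed linear system by tightening them along a nominal prediction [2]. Its performance depends on a feedback gain and on a reference, which also determine the tightening and the terminal set. Zanon and Gros [16] proposed to let RL adjust such parameters within the set of safe and stabilizing designs.

Switching among stabilizing controllers can cause instability [9], so updates made during operation need their own analysis. Gros and Zanon [7] prove asymptotic stability when the parameters converge linearly and the value function is Lipschitz in them. They prove Input-to-State Stability (ISS) under a weaker continuity condition. They give two informal reasons to consider these conditions mild: linear-quadratic robust MPC with polyhedral uncertainty is well behaved, and discontinuities occupy a null set that the closed loop should never visit. One may therefore hope that, for linear tube MPC, fast convergence of the parameters is enough.

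We show that it is not, and determine how small the steps must be instead. The relevant quantity is the *margin*, which is the slack between the constraints and the set to which the state converges. Learning removes this slack whenever the cost pushes against a constraint. Our results are the following.

1. For minimum-phase systems of relative degree one with small disturbances, the optimal parameter is a discontinuity of the standard terminal set (Theorem 1).
2. The update law of [7], with exact gradients and an arbitrarily small Hessian error, can destabilize the tube MPC scheme of [7,16], although it converges to the optimum (Theorem 2).
3. Steps bounded by a small multiple of the margin yield ISS in expectation and almost sure convergence (Theorem 3). No bound of larger order in the margin does so (Theorem 4).

These results leave the theorems of [7] intact and show that their regularity hypothesis is an essential restriction.

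Discontinuous value functions are known to make nonlinear MPC nonrobust with fixed parameters [6]. The zero-margin situation is studied in [14], for fixed dynamics and a scaled disturbance set. Almost sure convergence with fixed parameters is treated in [11]. Recent adaptive schemes secure stability through Lyapunov compatibility conditions and a backup mechanism [4], ISS estimates for a particular tube parametrization [10], or conditions on the state at the update times [13]. To our knowledge, neither instability of linear tube MPC under convergent parameters nor a sharp step bound has been established before.

Section 2 recalls the scheme and the update law. Section 3 studies the optimal parameters, and Section 4 constructs the counterexample. Section 5 proves the step rule and its optimality. Section 6 revisits an example of [7], and Section 7 concludes.

## 2 Background

We consider the system and constraints

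$$
s_{i+1}=As_i+Ba_i+w_i,\qquad Cs_i+Da_i\le g, \tag{1}
$$

with $s_i\in\mathbb R^n$. The constraints define a bounded polyhedron. The disturbance lies in a polytope $W$ with $0$ in its interior. Index $i$ denotes physical time and $k$ prediction time. Unmarked norms are Euclidean. For a matrix $M$, let $h(M)$ be the vector of row-wise maxima of $Mw$ over $w\in W$.

### 2.1 Tube MPC as a Safe & Stable Policy

A parameter $\theta$ specifies a steady state $(\bar x_\theta,\bar u_\theta)$ and a gain $K_\theta$ such that $A_\theta=A+BK_\theta$ is Schur. A plan $v=(v_0,\dots,v_{N-1})$, extended by $v_k=0$ for $k\ge N$, generates the prediction

$$
x_0=s,\qquad u_k=\bar u_\theta+K_\theta(x_k-\bar x_\theta)+v_k,\qquad x_{k+1}=Ax_k+Bu_k .
$$

Let $C_\theta=C+DK_\theta$, and let $T_k=\sum_{l<k}h(C_\theta A_\theta^l)$ be the tightening. The scheme of [2] is

$$
U_\theta(s)=\min\{\|v\| : G(\theta,s,v)\le0\},\qquad
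G(\theta,s,v)=\sup_{k\ge0}\max_j\,[Cx_k+Du_k+T_k-g]_j . \tag{2}
$$

The function $G$ is convex in $(s,v)$. The policy $\pi_\theta(s)$ is the input $u_0$ of the unique optimal plan. We use the sets

$$
X_\theta=\{U_\theta<\infty\},\qquad O_\theta=\{U_\theta=0\},\qquad Z_\theta=\bar x_\theta+\textstyle\sum_{l\ge0}A_\theta^lW .
$$

The first is the feasible set. The other two are the maximal admissible and the minimal Robust Positively Invariant (RPI) sets of the linear feedback [8]. The constraints with $k\ge N$ require the tube to end in the terminal set $O_\theta$, as in [16].

**Definition 1.** The margin of $\theta$ is $m(\theta)=\min_j[g-C\bar x_\theta-D\bar u_\theta-T_\infty]_j$.

Write $v^+=(v_1,\dots,v_{N-1},0)$. The inequality $C_\theta A_\theta^kw\le T_{k+1}-T_k$ for $w\in W$ gives two standard facts:

$$
G(\theta,s,v)\le0\ \Longrightarrow\ G(\theta,x_1+w,v^+)\le0\quad\text{for all }w\in W, \tag{3}
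$$

$$
G(\theta,z,0)\le-m(\theta)\quad\text{for all }z\in Z_\theta . \tag{4}
$$

By (4), and by letting $k\to\infty$ in (2), $X_\theta$ is nonempty exactly when $m(\theta)\ge0$. For constant $\theta$, (3) gives $U_\theta(s_{i+1})^2\le U_\theta(s_i)^2-\|v_0\|^2$. Hence the corrections $v_0$ tend to zero, the trajectory approaches that of the linear feedback, and the state converges to $Z_\theta$.

Scheme (2) is a conventional linear-quadratic MPC, by the usual inverse-optimality argument (see, e.g., [15]). With $e=x-\bar x_\theta$, choose $P\succ0$ such that

$$
\ell(e,v)=\|v\|^2+\|e\|_P^2-\|A_\theta e+Bv\|_P^2
$$

is positive definite. A small multiple of a Lyapunov matrix of $A_\theta$ will do. Then $K_\theta$ and $P$ solve the LQR problem for $\ell$. With stage cost $\ell$ and terminal cost $\|e\|_P^2$, the MPC cost telescopes, and the value function is

$$
\hat V_\theta(s)=\|s-\bar x_\theta\|_P^2+U_\theta(s)^2 .
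$$

This is the formulation used in [7, Section 7.2].

### 2.2 Parameter Updates in RL

Let $J(\theta)$ be the closed-loop cost of $\pi_\theta$ for a stage cost $L$, and let $\Theta$ be a set of safe and stabilizing parameters. The update of [7] is

$$
\theta_{i+1}=\arg\min_{\theta\in\Theta}\ \tfrac12\|\theta-\theta_i\|_H^2+\alpha\nabla J(\theta_i)^\top(\theta-\theta_i), \tag{5}
$$

with $H\succ0$ approximating $\nabla^2J$ and $\alpha\in(0,1]$. A new parameter is deployed only if the current state is feasible for it.

Assumptions 1 and 2 of [7] ask for a compact feasible set that is continuous in $\theta$, a bounded transition density, and continuity of (5) in $\alpha$. Assumption 3 asks that $\|\theta_i-\theta_\star\|$ contract by a fixed factor at each update, where $\theta_\star$ minimizes $J$. Assumption 4 bounds $|\hat V_{\theta_{i+1}}-\hat V_{\theta_i}|$ by a multiple of $\|\theta_{i+1}-\theta_i\|$. Assumption 5 replaces this by an upper bound on $\hat V_{\theta_{i+1}}-\hat V_{\theta_i}$ that vanishes as $\theta_i\to\theta_\star$. We examine these last two assumptions next.

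## 3 Tube MPC at the Optimal Parameters

A null set of parameters cannot be disregarded if it contains the optimum. This section shows that it does so in a common situation.

**Assumption 1.** The system has one input, one of its constraints reads $c^\top s\le\bar c$, and the following hold.

1. The output $c^\top s$ has relative degree one and is minimum phase. That is, $c^\top B\neq0$, and $A_\star=A+BK_\star$ is Schur for $K_\star=-c^\top A/(c^\top B)$.
2. The other constraints hold strictly at the steady state with $c^\top x=\bar c$.
3. The stage cost $L$ is convex quadratic. Its value $L_{\rm s}(r)$ at the steady state with $c^\top x=r$ satisfies $L_{\rm s}'(\bar c)<0$.
4. We have $W=\bar wW_1$, and the variables $w_i/\bar w$ are i.i.d. with a fixed zero-mean law on $W_1$.

Since $c^\top A_\star=0$, a steady state satisfies $x=(I-A_\star)^{-1}B(u-K_\star x)$ and $c^\top x=c^\top B(u-K_\star x)$. Thus there is exactly one steady state $\bar x_r$ for each $r$. We let $\theta=(K,r)$ range over all stabilizing gains and references with $m(\theta)\ge0$, and take $J$ to be the long-run average cost.

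**Theorem 1.** Under Assumption 1, there is $r_0>0$ such that the following hold for all sufficiently small $\bar w>0$.

1. The unique minimizer of $J$ is $\theta_\star=(K_\star,r_\star)$, with $r_\star=\bar c-h(c^\top)$. Its margin is zero.
2. The set $O_{\theta_\star}$ contains the half-ball $\mathbb B=\{s:\|s-\bar x_{\bar c}\|\le r_0,\ c^\top s\le\bar c\}$.
3. For each $s\notin Z_{\theta_\star}$, there are parameters $\theta\to\theta_\star$ with positive margins along which $\liminf\operatorname{dist}(s,O_\theta)>0$.
4. For each $s$ with $A_\star^Ns\notin A_\star^NZ_{\theta_\star}$, there are such parameters along which $\liminf U_\theta(s)>0$.

The first claim is a robust version of the classical case for minimum-variance control [1]. The back-off from the constraint costs order $\bar w$, whereas fluctuations cost order $\bar w^2$. The optimal gain therefore hides all internal modes from the constraint, and an arbitrarily small change of gain reveals them again.

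**Proof.** At $\theta_\star$ and $v=0$, the row $c$ of (2) reads $c^\top s\le\bar c$ for $k=0$, and holds with equality for all $k\ge1$. For $s\in\mathbb B$, the other rows differ by $O(r_0+\bar w)$ from their strictly negative values at $\bar x_{\bar c}$, uniformly in $k$. This proves claim 2 and $m(\theta_\star)=0$, with positive slack in all other rows.

By Section 2.1, $J$ equals the average cost of the linear feedback. Hence $J=L_{\rm s}(r)+\bar w^2\Sigma(K)$, where $\Sigma$ is smooth, nonnegative and independent of $\bar w$. Smoothness near $K_\star$ and nonnegativity elsewhere give a constant $c_1$ with

$$
\Sigma(K)\ge\Sigma(K_\star)-c_1\|K-K_\star\|
$$

for all stabilizing $K$. Moreover, $c^\top A_\theta=c^\top B(K-K_\star)$, so $m(\theta)\ge0$ implies

$$
r_\star-r\ge h(c^\top A_\theta)\ge c_2\bar w\|K-K_\star\|
$$

for some $c_2>0$. By convexity of $L_{\rm s}$,

$$
J(\theta)-J(\theta_\star)\ge\big(|L_{\rm s}'(\bar c)|-c_1\bar w/c_2\big)(r_\star-r).
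$$

For small $\bar w$ this is positive unless $\theta=\theta_\star$, which proves claim 1.

Now fix $q\in\mathbb R^n$. For small $\epsilon>0$, take $K=K_\star+\epsilon q^\top/(c^\top B)$, and choose $r$ such that the margin in row $c$ equals $\epsilon^2$. Then $m(\theta)=\epsilon^2$, $c^\top A_\theta=\epsilon q^\top$, and $\theta\to\theta_\star$ as $\epsilon\to0$. If $v_k=0$, row $c$ at step $k+1$, divided by $\epsilon$, reads

$$
q^\top(x_k-\bar x_\theta)\le\epsilon+\sum_{l\ge k}h(q^\top A_\theta^l). \tag{6}
$$

The right-hand side tends to $\max_{z\in Z_{\theta_\star}}q^\top A_\star^k(z-\bar x_{\theta_\star})$.

For claim 3, let $q$ strictly separate $s$ from $Z_{\theta_\star}$. Inequality (6) with $k=0$ holds on $O_\theta$, and $s$ violates it by an amount bounded away from zero.

For claim 4, let $q$ strictly separate $A_\star^Ns$ from $A_\star^NZ_{\theta_\star}$. If feasible plans tended to zero along a subsequence, the limit of (6) with $k=N$ would contradict this separation. $\square$

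**Remark 1.** If $A_\star^N\ne0$, the states excluded from claim 4 lie in a slab of width $O(\bar w)$. Thus $\theta\mapsto U_\theta(s)$ is discontinuous at the optimum for all but a fraction $O(\bar w)$ of the states in $\mathbb B$.

Other terminal sets avoid claim 3 only by being minimal. Every admissible RPI set is contained in $O_\theta$. Hence any choice of such sets that is Hausdorff continuous at $\theta_\star$ lies there within $Z_{\theta_\star}$, whose diameter is $O(\bar w)$.

## 4 Instability with RL-Based Parameter Updates

A discontinuity need not cause instability. In this section we construct a system for which it does.

### 4.1 A Family of Safe & Stable Schemes

Fix any horizon $N\ge1$, and set

$$
\beta=\frac1{100N},\qquad \lambda=1-\frac1{400N^2},\qquad \mu\in\{0,\tfrac12\}.
$$

The state is $s=(y,\xi,\eta)$, and the dynamics are

$$
\begin{aligned}
y_+&=\mu y+a^y+w^y,\\
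\xi_+&=\lambda\xi+a^\xi+w^\xi,\\
\eta_+&=-\lambda\eta+\beta(a^\xi+a^\eta)+w^\eta .
\end{aligned} \tag{7}
$$

The constraints are $\|s\|_\infty\le1$ and $\|a\|_\infty\le2$. The disturbances are i.i.d. uniform on

$$
W=\{\|w\|_1\le\bar w\},\qquad \bar w=(1-\lambda)\kappa,\qquad 0<\kappa\le(1-\lambda)/4 .
$$

The model is exact. In this section, the constants in $O(\cdot)$ depend only on $N$.

The parameter is $\theta=(r,\epsilon)$, with reference $\bar x_\theta=(r,0,0)$. The first row of $K_\theta$ is $\epsilon\,(0,\ \lambda-\mu,\ -\lambda-\mu)$, and its other rows vanish. Thus $\epsilon$ is a cross gain between two decoupled subsystems. We write $\sigma=\operatorname{sign}\epsilon$, with $\sigma=1$ if $\epsilon=0$.

Under the linear feedback, the coordinate $\hat y=y-r-\epsilon(\xi+\eta)$ obeys $\hat y_+=\mu\hat y$. If a plan vanishes from step $k$ onward, we therefore have (with $0^0=1$)

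$$
y_{k+j}-r=\mu^j\hat y_k+\epsilon\lambda^j\big(\xi_k+(-1)^j\eta_k\big). \tag{8}
$$

In particular, the tightening of the $y$-constraints has increments and total

$$
h_l=\bar w\max\{\mu^l,\ |\epsilon|(\lambda^l-(-\mu)^l)\},\qquad b(\epsilon)=\sum_{l\ge0}h_l . \tag{9}
$$

The function $b$ is even and convex, and $b(\epsilon)\le2\bar w+2\kappa|\epsilon|\le\kappa/2$ for $|\epsilon|\le\kappa$. We use the compact convex set

$$
\Theta=\{(r,\epsilon):\ |\epsilon|\le\kappa,\ \ 1-\kappa\le r\le1-b(\epsilon)\}.
$$

All rows except $y\le1$ have margin at least $1/2$, so $m(\theta)=1-r-b(\epsilon)$.

**Lemma 1.** For every $\theta\in\Theta$, the terminal set is a polytope and $X_\theta=[-1,1]^3$. For a suitable $P=pI$ and $e=s-\bar x_\theta$, the closed loop satisfies

$$
p\|e\|^2\le\hat V_\theta(s)\le O(\|e\|^2),\qquad \hat V_\theta(s_+)\le\gamma_V\hat V_\theta(s)+O(\kappa^2),
$$

where $p>0$ and $\gamma_V<1$ depend only on $N$.

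**Proof.** A plan starting in the cube is feasible whenever

$$
|u_k^\xi|,|u_k^\eta|\le2,\qquad |\xi_k|,|\eta_k|\le\lambda^k,\qquad -\tfrac12\le y_{k+1}\le r\qquad\text{for all }k\ge0. \tag{10}
$$

Indeed, the rows for $\xi,\eta$ are tightened by $\kappa(1-\lambda^k)$, those for $y$ by at most $b(\epsilon)$, and those for $u^\xi,u^\eta$ not at all. Finally, $|u_k^y|=|y_{k+1}-\mu y_k|\le3/2$, and its tightening is at most $3\kappa^2/2$.

Choose $v_0$ such that $u_0^\eta=-u_0^\xi$, $\xi_1=-\sigma\lambda|\eta|$ and $\hat y_1=0$, and set $v_k=0$ afterwards. By (8), $y_k-r\in[-2\kappa,0]$ for $k\ge1$, and (10) holds. This plan has norm $O(\|e\|)$, which proves feasibility and the bounds on $\hat V_\theta$.

Since $\|A_\theta\|\le\lambda+2\kappa\le(1+\lambda)/2$, a small $p$ makes $\ell$ positive definite uniformly in $\theta$ and $\kappa$. By (3),

$$
\hat V_\theta(s_+)\le\hat V_\theta(s)-\ell(e,v_0)+O(\kappa\|e\|+\kappa^2).
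$$

Young's inequality and $\hat V_\theta=O(\|e\|^2)$ yield the stated decrease.

It remains to check that finitely many terminal inequalities suffice. Rows with positive margin are redundant for large $k$. Suppose that $m(\theta)=0$ and $\epsilon\ne0$. By (8)–(9), for large $j$ the row $y\le1$ at step $N+j$ is equivalent to

$$
F_\pm(x_N)+(\mu/\lambda)^j\tilde F_\pm(x_N)\le0,
$$

with affine functions that depend on $j$ only through its parity. For each parity, these inequalities reduce to the first one and the limiting one. If $m(\theta)=\epsilon=0$, all rows $y\le1$ with $k\ge N$ are multiples of the first. $\square$

Thus every update passes the feasibility test, whether it is made before or after the next state is observed. Assumptions 1 and 2 of [7] hold, the latter because $\Theta$ is convex. Each fixed parameter gives $\limsup_i|\eta_i|\le\kappa$.

### 4.2 Alternating Parameter Updates

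We now consider parameters on or close to the boundary of $\Theta$:

$$
\epsilon\ne0,\quad\text{and either}\quad m(\theta)=0,\quad\text{or}\quad \mu=0\ \text{ and }\ m(\theta)\le\kappa|\epsilon|. \tag{11}
$$

The next lemma shows that the policy then reacts to the sign of $\epsilon$, however small $|\epsilon|$ is.

**Lemma 2.** Let $\theta\in\Theta$ satisfy (11), and let $s\in[-1,1]^3$ with $|\eta|\le3/4$. Put $\phi=\max\{\sigma\xi+|\eta|,0\}$. Then $a=\pi_\theta(s)$ satisfies

$$
-\sigma a^\xi-|a^\eta|\ge\frac{\phi}{2N}-O(\sqrt\kappa).
$$

The proof extracts a terminal inequality from the constraint on $y$, and then exhibits a plan that satisfies it at almost minimal cost.

**Proof.** By (8), the row $y\le1$ at step $N+j$ is

$$
\mu^j\hat y_N+\epsilon\lambda^j\big(\xi_N+(-1)^j\eta_N\big)\le m(\theta)+\sum_{l\ge N+j}h_l .
$$

Divide by $|\epsilon|\lambda^j$. If $m(\theta)=0$, let $j\to\infty$ along each parity, so that the right-hand side tends to $\kappa\lambda^N$. In the other case of (11), take $j=1,2$. Either way, every feasible plan satisfies

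$$
\sigma\xi_N+|\eta_N|\le3\kappa . \tag{12}
$$

Let $\Gamma=\sum_{k<N}\lambda^{2k}\in[1,N]$ and $\psi=\lambda^N\phi/\sqrt\Gamma$. Let $\nu$ be the unit plan with $\nu_k^\xi=-\sigma\lambda^{N-1-k}/\sqrt\Gamma$ and all other components zero.

We build a feasible plan whose $\xi$- and $\eta$-inputs are those of $\psi\nu/(1-\beta)$. Put $\phi'=\phi/(1-\beta)\le2$. These inputs have modulus at most $\phi'$, and for $k\le N$ they give

$$
\sigma\xi_k=\lambda^k(\sigma\xi-\omega_k\phi'),\qquad |\eta_k|\le\lambda^k(|\eta|+\beta\omega_k\phi'),
$$

where $\omega_k=\Gamma^{-1}\sum_{l<k}\lambda^{2(N-1-l)}$ increases from $\omega_0=0$ to $\omega_N=1$. If $\phi>0$, then $\sigma\xi-\phi'=-|\eta|-\beta\phi'\ge-1$. Hence $|\xi_k|,|\eta_k|\le\lambda^k$ for all $k$, and $\sigma\xi_N+|\eta_N|\le0$. Both conclusions are immediate if $\phi=0$.

Choose the $y$-inputs such that

$$
y_k=r-\mu^k\max\{r-y,0\}-2|\epsilon|,\qquad k=1,\dots,N.
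$$

Since $y-r\le\kappa$, this requires $v_k^y=O(\kappa)$. Moreover $\hat y_N\in[-1-4\kappa,0]$, so by (8) we have $y_k-r\in[-1-6\kappa,0]$ for all $k\ge1$. Thus (10) holds, and the optimal plan $v$ satisfies

$$
\|v\|\le\psi/(1-\beta)+O(\kappa). \tag{13}
$$

The optimal plan also satisfies

$$
\sigma\xi_N=\lambda^N\sigma\xi-\sqrt\Gamma\,\nu^\top v,\qquad |\eta_N|\ge\lambda^N|\eta|-\beta\sqrt{2\Gamma}\,\|v\|.
$$

If $\phi>0$, inequality (12) therefore gives $\nu^\top v\ge\psi-\sqrt2\beta\|v\|-3\kappa$. Using (13) and $\beta\le1/100$, we obtain

$$
\|v-\psi\nu\|^2\le\|v\|^2-\psi^2+2\sqrt2\beta\psi\|v\|+6\kappa\psi\le5\beta\psi^2+O(\kappa).
$$

If $\phi=0$, the same bound follows from (13) alone. Since $a^\xi=v_0^\xi$ and $a^\eta=v_0^\eta$,

$$
-\sigma a^\xi-|a^\eta|\ge\Big(\frac{\lambda^{N-1}}{\sqrt\Gamma}-\sqrt{10\beta}\Big)\psi-O(\sqrt\kappa).
$$

The claim follows from $\lambda^N\ge0.99$, $\Gamma\le N$ and $\sqrt{10\beta}\le0.32/\sqrt N$. $\square$

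If the sign of $\epsilon$ alternates, so does the input, with an amplitude proportional to $|\eta|$. This input resonates with the mode $-\lambda$.

**Lemma 3.** Fix $\underline\eta\in(0,1/2]$, and let $\kappa$ be small enough in terms of $N$ and $\underline\eta$. Let the parameters $\theta_i\in\Theta$ satisfy (11), with $\operatorname{sign}\epsilon_i=(-1)^i$. Then, for every $s_0\in[-1,1]^3$ with $\eta_0\ge\underline\eta$ and every disturbance sequence in $W$,

$$
(-1)^i\eta_i\ge\tfrac12\qquad\text{for all sufficiently large }i. \tag{14}
$$

**Proof.** Put $\rho_i=(-1)^i\eta_i$ and $\zeta_i=(-1)^i\xi_i$. The state and input constraints give, at all times,

$$
|\rho_{i+1}-\rho_i|\le1-\lambda+4\beta+\bar w\le1/20. \tag{15}
$$

Whenever $|\eta_i|\le3/4$, Lemma 2 gives

$$
\rho_{i+1}\ge\lambda\rho_i+\frac{\beta\phi_i}{2N}-O(\sqrt\kappa),\qquad \zeta_{i+1}\ge-\lambda\zeta_i-O(\sqrt\kappa). \tag{16}
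$$

Suppose that $\rho_i\ge\underline\eta$. If $\rho_i$ or $\rho_{i+1}$ exceeds $3/4$, then $\rho_{i+2}\ge0.65$ by (15).

Otherwise (16) applies at both $i$ and $i+1$. Since $\phi_j\ge\zeta_j+\rho_j$ for all $j$, it gives $\lambda\phi_i+\phi_{i+1}\ge2\lambda\rho_i-O(\sqrt\kappa)$. Consequently,

$$
\rho_{i+2}\ge\lambda(\lambda+\beta/N)\rho_i-O(\sqrt\kappa).
$$

With $\chi=1-\lambda=\beta/(4N)$, the coefficient equals $(1-\chi)(1+3\chi)\ge1+3\chi/2$. For small $\kappa$, we thus have in both cases

$$
\rho_{i+2}\ge\min\{(1+\chi)\rho_i,\ 0.65\}.
$$

By induction, $\rho_i\ge0.65$ for all large even $i$. Inequality (15) covers the odd times. $\square$

### 4.3 Parameter Updates via Exact Gradients

We show next that (5) generates such a sequence by itself. Take $L(s,a)=\|s-(2,0,0)\|^2$. Let $J$ be either the discounted cost from $s=0$, with any discount factor in $(0,1)$, or the long-run average cost, which does not depend on the initial state.

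By (10), $0\in O_\theta$ for all $\theta\in\Theta$. In both cases, $J$ is therefore the cost of the linear feedback. Under that feedback, starting from zero, $\mathbb Ey_i=r(1-\mu^i)$, and the law of $(\xi_i,\eta_i)$ does not depend on $\theta$. The disturbance components are uncorrelated, so by (8) the variance of $y_i$ is affine in $\epsilon^2$, with positive slope for $i\ge2$. Hence, on $\Theta$,

$$
J(\theta)=\tfrac12q_1(r-\hat r)^2+\tfrac12q_2\epsilon^2+\text{const},\qquad q_1,q_2>0,\quad\hat r\ge2. \tag{17}
$$

Its unique minimizer in $\Theta$ is $\theta_\star=(1-b(0),0)$.

**Theorem 2.** Let $N\ge1$ and $\mu=1/2$, and take $\underline\eta$ and $\kappa$ as in Lemma 3. For any $\delta\in(0,1)$ and $\epsilon_0\in(0,\kappa]$, apply (5) at every time step, with

$$
\alpha=1,\qquad H=\frac{\nabla^2J}{1+\delta},\qquad\theta_0=(1-b(\epsilon_0),\epsilon_0).
$$

Then every update passes the feasibility test, $J(\theta_i)$ decreases strictly, and

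$$
\|\theta_{i+1}-\theta_\star\|\le\delta\|\theta_i-\theta_\star\| .
$$

Nevertheless, (14) holds for every $s_0\in[-1,1]^3$ with $\eta_0\ge\underline\eta$ and every disturbance sequence.

**Proof.** By (17), $\theta_{i+1}$ is the $H$-projection onto $\Theta$ of

$$
(\tilde r,\tilde\epsilon)=\big(\hat r+\delta(\hat r-r_i),\ -\delta\epsilon_i\big).
$$

Since $H$ is diagonal and $\tilde r>1$, the projection satisfies $r=1-b(\epsilon)$, so its margin is zero. Its second component minimizes

$$
q_1\big(\tilde r-1+b(\epsilon)\big)^2+q_2(\epsilon-\tilde\epsilon)^2 . \tag{18}
$$

By (9),

$$
\frac{b(\epsilon)-b(0)}{|\epsilon|}=\bar w\sum_{l\ge0}\max\Big\{\lambda^l-(-\tfrac12)^l-\frac{2^{-l}}{|\epsilon|},\,0\Big\}.
$$

Each term is at most $2\lambda^l$ and vanishes for small $|\epsilon|$. Dominated convergence gives $b'(0)=0$.

The first term of (18) is thus even and convex, with derivative zero at the origin. It follows that the minimizer is nonzero, has the sign of $\tilde\epsilon$, and has modulus at most $|\tilde\epsilon|$. So the signs alternate and $0<|\epsilon_{i+1}|\le\delta|\epsilon_i|$.

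Convexity then gives $b(\epsilon_{i+1})-b(0)\le\delta\,(b(\epsilon_i)-b(0))$. This proves the contraction and, by (17), the decrease of $J$. Lemmas 1 and 3 give the remaining claims. $\square$

**Remark 2.** Assumptions 1–3 of [7] all hold in Theorem 2. The disturbance, the initial parameter error and the contraction factor can be arbitrarily small. Freezing any one iterate would give $\limsup|\eta_i|\le\kappa$, whereas continued learning gives $\liminf|\eta_i|\ge1/2$. The state therefore converges neither to $Z_{\theta_\star}$ nor to the Lyapunov level set of [7], which has radius $O(\kappa)$ by Lemma 1. ISS of these sets with respect to the parameter error also fails, since it would imply convergence.

The statement concerns hard constraints in exact arithmetic. Slack variables or solver tolerances can alter the implied inequality (12).

## 5 Stability of Tube MPC with Margin-Limited Updates

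We return to the general system (1), and restrict the parameter steps according to the margin.

**Assumption 2.** The set $\Theta$ is compact. On $\Theta$, the matrix $A_\theta$ is Schur, $m(\theta)\ge0$, and $K_\theta,\bar x_\theta,\bar u_\theta$ are Lipschitz. Given the history $\mathcal F_i$, which includes $s_i$ and $\theta_i$, the disturbance $w_i$ has a density on $W$ bounded by $\bar\varphi$.

Start from $s_0\in X_{\theta_0}$. After observing $s_{i+1}$, the learner may choose any $\theta_{i+1}\in\Theta$ such that

$$
\|\theta_{i+1}-\theta_i\|\le\tau\,m(\theta_i),\qquad s_{i+1}\in X_{\theta_{i+1}} . \tag{19}
$$

By (3), keeping $\theta_i$ is always allowed. Steps proportional to the slack are familiar from interior-point methods [5].

**Theorem 3.** Under Assumption 2, there are $\tau_0,M>0$ and $\varrho\in(0,1)$ such that the following hold for every $\tau\in(0,\tau_0]$, every feasible initial condition and every learner obeying (19).

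1. For all $i$,

$$
\mathbb E\operatorname{dist}(s_i,Z_{\theta_i})\le M\varrho^i+M\sum_{j<i}\varrho^{\,i-j}\,\mathbb E\|\theta_{j+1}-\theta_j\| .
$$

2. Almost surely, if $\theta_i$ converges to some $\theta_\infty$, then $\operatorname{dist}(s_i,Z_{\theta_\infty})\to0$.
3. The expected total number of times at which some parameter in $\Theta$ within the step bound fails the feasibility test is at most $M\tau$.

The constants do not deteriorate as the margin tends to zero. The proof compares the state with a companion trajectory that follows the linear feedback and has strict slack. Mixing a feasible point with a strictly feasible one is a standard way to absorb perturbations of inequalities [12]. Here the mixture must also start at the measured state. This is possible unless the disturbance falls close to the boundary of $W$.

We first collect some uniform estimates. Since $T_k\ge0$ and the constraints are bounded, there is $R$ such that $G(\theta,s,v)\le0$ implies $\|s\|,\|v\|\le R$. Define the norm $|x|_\theta=\sum_{k\ge0}\|A_\theta^kx\|$.

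**Lemma 4.** Under Assumption 2, there is $\Lambda\ge1$ such that $m$ is $\Lambda$-Lipschitz and $Z_\theta$ is $\Lambda$-Lipschitz in the Hausdorff distance. Moreover, for $\|s\|,\|v\|\le R$ and all $s',x$,

$$
|G(\theta,s,v)-G(\theta',s',v)|\le\Lambda(\|\theta-\theta'\|+\|s-s'\|),
$$

$$
\|x\|\le|x|_\theta\le\Lambda\|x\|,\qquad |A_\theta x|_{\theta'}\le(1+\Lambda\|\theta-\theta'\|)(1-1/\Lambda)|x|_\theta .
$$

**Proof.** Compactness gives $\|A_\theta^k\|\le M_0\lambda_0^k$ with $\lambda_0\in(0,1)$, uniformly on $\Theta$. Telescoping gives

$$
\|A_\theta^k-A_{\theta'}^k\|\le M_0^2k\lambda_0^{k-1}\|A_\theta-A_{\theta'}\| .
$$

Both bounds are summable in $k$. Hence the predictions and tightenings are Lipschitz uniformly in $k$, and so are the series defining $m$, $Z_\theta$ and $|x|_\theta/\|x\|$. The last inequality follows from $|A_\theta x|_\theta=|x|_\theta-\|x\|$. $\square$

**Proof of Theorem 3.** Write $m_i=m(\theta_i)$, $U_i=U_{\theta_i}(s_i)$ and $|\cdot|_i=|\cdot|_{\theta_i}$. Since $m$ is bounded, the usual argument for slowly varying systems [3] applies. By Lemma 4, for small $\tau_0$,

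$$
|A_{\theta_i}x|_{i+1}\le\bar\rho\,|x|_i,\qquad\bar\rho=1-\frac1{2\Lambda}. \tag{20}
$$

We also require $\tau_0\le1/(8\Lambda^4)$.

*The companion trajectory.* Define

$$
z_0=\bar x_{\theta_0},\qquad z_{i+1}=\bar x_{\theta_i}+A_{\theta_i}(z_i-\bar x_{\theta_i})+w_i .
$$

Let $d_i$ be the distance from $z_i$ to $Z_{\theta_i}$ in the norm $|\cdot|_i$, so $d_0=0$. By invariance of $Z_{\theta_i}$ and (20), the $|\cdot|_{i+1}$-distance from $z_{i+1}$ to $Z_{\theta_i}$ is at most $\bar\rho d_i$. Thus

$$
d_{i+1}\le\bar\rho d_i+\Lambda^2\|\theta_{i+1}-\theta_i\| . \tag{21}
$$

We claim that $d_i\le4\Lambda^3\tau m_i$. If this holds at $i$, then (19) and (21) give

$$
d_{i+1}\le4\Lambda^3\tau\Big(1-\frac1{4\Lambda}\Big)m_i\le4\Lambda^3\tau m_{i+1},
$$

because $m_{i+1}\ge(1-\Lambda\tau)m_i$. By (4) and Lemma 4, it follows that

$$
G(\theta_i,z_{i+1},0)\le-m_i+\Lambda d_i\le-m_i/2 . \tag{22}
$$

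Let $v$ be the optimal plan at time $i$. The difference $\Delta_i=s_i-z_i$ obeys $\Delta_{i+1}=A_{\theta_i}\Delta_i+Bv_0$. In particular, $\Delta_{i+1}$ is $\mathcal F_i$-measurable, and

$$
|\Delta_{i+1}|_{i+1}\le\bar\rho\,|\Delta_i|_i+\Lambda\|B\|U_i . \tag{23}
$$

Both $s_{i+1}$ and $z_{i+1}$ lie in $X_{\theta_i}$, so $\|\Delta_{i+1}\|\le2R$.

*A plan that survives the update.* For $4\Lambda\tau\le t\le1$, consider the event $E_t=\{w_i+t\Delta_{i+1}\in W\}$. On this event, (3) gives $G(\theta_i,s_{i+1}+t\Delta_{i+1},v^+)\le0$. Moreover,

$$
s_{i+1}=\frac{1}{1+t}(s_{i+1}+t\Delta_{i+1})+\frac{t}{1+t}z_{i+1}.
$$

Convexity of $G$ and (22) yield

$$
G\Big(\theta_i,s_{i+1},\frac{v^+}{1+t}\Big)\le-\frac{t\,m_i}{2(1+t)}\le-\Lambda\tau m_i .
$$

By Lemma 4, on $E_t$ we therefore have

$$
U_\theta(s_{i+1})\le\frac{U_i}{1+t}\qquad\text{for all }\theta\in\Theta\text{ with }\|\theta-\theta_i\|\le\tau m_i . \tag{24}
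$$

*The probability of this event.* Since $W$ is convex, each line parallel to $\Delta_{i+1}$ meets $W\setminus(W-t\Delta_{i+1})$ in a set of length at most $t\|\Delta_{i+1}\|$. With $S=\bar\varphi\,(\operatorname{diam}W)^{n-1}$, Fubini's theorem gives

$$
\mathbb P[E_t^{\rm c}\mid\mathcal F_i]\le St\|\Delta_{i+1}\| . \tag{25}
$$

Let $t_0=\min\{1,1/(4SR)\}$, and require $4\Lambda\tau_0\le t_0$. Then $E_{t_0}$ has conditional probability at least $1/2$.

*Conclusion.* By (24), we have $U_{i+1}\le(1-t_0/2)U_i$ on $E_{t_0}$ and $U_{i+1}\le U_i$ on $E_{4\Lambda\tau}$. In all cases $U_{i+1}\le R$, by (19). Hence

$$
\mathbb E[U_{i+1}\mid\mathcal F_i]\le(1-t_0/4)U_i+4\Lambda SR\,\tau\,\|\Delta_{i+1}\| . \tag{26}
$$

Inequalities (23) and (26) bound the vector $(\mathbb E|\Delta_i|_i,\ \mathbb EU_i)$ by a linear recursion with a nonnegative $2\times2$ matrix, whose entries are nondecreasing in $\tau$. At $\tau=0$ this matrix is triangular, with diagonal entries $\bar\rho$ and $1-t_0/4$. Its spectral radius is therefore below one at $\tau=\tau_0$, if $\tau_0$ is small enough. The initial vector is uniformly bounded, so $\mathbb E\|\Delta_i\|$ decays geometrically, with uniform constants.

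Claim 1 follows from $\operatorname{dist}(s_i,Z_{\theta_i})\le\|\Delta_i\|+d_i$ and (21). For claim 2, the sum $\sum_i\|\Delta_i\|$ is almost surely finite, $d_i\to0$ whenever the steps vanish, and $Z_\theta$ is continuous. For claim 3, (24) shows that a failure requires the event $E_{4\Lambda\tau}^{\rm c}$, and it remains to sum (25) over $i$. $\square$

**Remark 3.** Claim 2 needs the step bound only from some time onward. To see this, apply the theorem from each fixed time $j$ to the learner that freezes its parameter just before its first violation of the bound, and take the union over $j$. In particular, feasible updates that converge to a limit with positive margin give almost sure convergence of the state, at any learning rate.

The bound also permits linear convergence to a limit with zero margin. Suppose that $\Theta$ is convex and $m$ is concave, as in Section 4, and that $m(\theta_0)>0$. Then $\theta_i=\theta_\star+(1-t)^i(\theta_0-\theta_\star)$ obeys the step bound for all $t\in(0,1)$ with $t\|\theta_0-\theta_\star\|\le\tau m(\theta_0)$.

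The next theorem shows that the linear dependence on the margin cannot be relaxed, however fast the parameters converge.

**Theorem 4.** Let $N\ge1$, and consider the system of Section 4 with $\mu=0$ and with $\underline\eta,\kappa$ as in Lemma 3. It satisfies Assumption 2. Let $f$ be any function with

$$
\limsup_{m\downarrow0}f(m)/m>3/\kappa,
$$

and let $\delta_0,\delta_1,\dots$ be any positive numbers. Then there are parameters $\theta_i\to\theta_\star$ in $\Theta$, with positive margins and strictly decreasing cost, such that

$$
\|\theta_{i+1}-\theta_i\|\le f(m(\theta_i)),\qquad\|\theta_i-\theta_\star\|\le\delta_i .
$$

Every update passes the feasibility test, and (14) holds for every $s_0\in[-1,1]^3$ with $\eta_0\ge\underline\eta$ and every disturbance sequence.

**Proof.** Assumption 2 is immediate from Section 4.1. Choose a strictly decreasing sequence $m_i\to0$ with

$$
0<m_i\le\min\{\kappa^2,\ \kappa\delta_i/2\},\qquad f(m_i)\ge3m_i/\kappa .
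$$

Set $\epsilon_i=(-1)^im_i/\kappa$ and $r_i=1-b(\epsilon_i)-m_i$. Then $\theta_i\in\Theta$ has margin $m_i$ and satisfies (11).

For $\mu=0$, formula (9) gives $b(\epsilon)=\bar w+\kappa\lambda|\epsilon|$. Hence

$$
\|\theta_i-\theta_\star\|\le(1+2\kappa)|\epsilon_i|\le\frac{3m_i}{2\kappa},
$$

which implies both stated bounds. The cost decreases by (17), and Lemmas 1 and 3 apply. $\square$

## 6 Example

The second example of [7] uses $s=(p,v)$ and

$$
A=\begin{bmatrix}1&0.1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0.05\\0.1\end{bmatrix}.
$$

Its constraints are $\|s\|_\infty\le1$ and $|a|\le10$, and its quadratic cost is centered at $p=-3$. Take $c=(-1,0)$ and $\bar c=1$. Then

$$
K_\star=-\begin{bmatrix}20&2\end{bmatrix},\qquad A_\star=\begin{bmatrix}0&0\\-2&0.8\end{bmatrix},\qquad L_{\rm s}(r)=(3-r)^2 .
$$

The matrix $A_\star$ is Schur, $L_{\rm s}'(1)=-4$, and the other constraints hold strictly at the steady state $s=(-1,0)$, $a=0$.

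Theorem 1 therefore applies when the gain and reference are learned for the average cost, with a fixed and sufficiently small zero-mean disturbance. Since $A_\star^N=0.8^{N-1}A_\star$, the conclusion is the same for every horizon. The map $\theta\mapsto U_\theta(s)$ is discontinuous at the optimum for all $s\in\mathbb B$ outside a strip of width $O(\bar w)$ around the line $v=2.5(p+1)$.

We do not claim that this particular system can be destabilized. The simulation in [7] also learns the disturbance set, and shows stable behavior.

## 7 Conclusions

When the cost pushes against a constraint, learning drives tube MPC toward zero margin, where its terminal set and value function can be discontinuous. We proved that this happens at the optimum for a broad class of systems. On a constructed system, it causes a permanent oscillation although the parameters converge arbitrarily fast and every scheme is safe and stabilizing. The regularity hypothesis of [7] therefore cannot be dropped, even in the linear-quadratic case.

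For a fixed model and disturbances of bounded density, it can be replaced by a step bound proportional to the margin, which yields ISS in expectation and almost sure convergence. The order of this bound is optimal. We have not determined its best constant, nor whether it suffices for every disturbance sequence.

## References

[1] K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[2] L. Chisci, J. A. Rossiter, and G. Zappa. Systems with persistent disturbances: predictive control with restricted constraints. *Automatica*, 37:1019–1028, 2001.

[3] C. A. Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. *Electronics Letters*, 6(11), 1970.

[4] A. Dey and S. Bhasin. Adaptive tube MPC: beyond a common quadratically stabilizing feedback gain. arXiv:2603.15912, 2026.

[5] I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, 8, 1967.

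[6] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel. Examples when nonlinear model predictive control is nonrobust. *Automatica*, 40(10), 2004.

[7] S. Gros and M. Zanon. Learning for MPC with stability & safety guarantees. *Automatica*, 146, 2022. arXiv:2012.07369.

[8] I. Kolmanovsky and E. G. Gilbert. Theory and computation of disturbance invariant sets for discrete-time linear systems. *Mathematical Problems in Engineering*, 4, 1998.

[9] D. Liberzon and A. S. Morse. Basic problems in stability and design of switched systems. *IEEE Control Systems Magazine*, 19(5), 1999.

[10] S. K. Mulagaleti and A. Bemporad. Dual MPC for quasi-linear parameter varying systems. arXiv:2603.29445, 2026.

[11] D. Muñoz-Carpintero and M. Cannon. Convergence of stochastic nonlinear systems and implications for stochastic model predictive control. arXiv:1908.00483, 2019.

[12] S. M. Robinson. Stability theory for systems of inequalities. Part I: Linear systems. *SIAM Journal on Numerical Analysis*, 12(5), 1975.

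[13] D. Saccani, L. Furieri, and G. Ferrari-Trecate. Stability-preserving online adaptation of neural closed-loop maps. arXiv:2603.22469, 2026.

[14] M. Schulze Darup, R. M. Schaich, and M. Cannon. How scaling of the disturbance set affects robust positively invariant sets for linear systems. *International Journal of Robust and Nonlinear Control*, 27, 2017.

[15] M. Zanon and A. Bemporad. Constrained controller and observer design by inverse optimality. *IEEE Transactions on Automatic Control*, 67(10), 2022.

[16] M. Zanon and S. Gros. Safe reinforcement learning using robust MPC. *IEEE Transactions on Automatic Control*, 66(8):3638–3652, 2021.
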